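# Nearly Sharp Bounds for the Integrated Risk in Lipschitz Density and Regression Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

For densities and regression functions with Lipschitz constant $M$, the minimax integrated squared error is shown to lie asymptotically between $0.345\,(M/n)^{2/3}$ and $0.413\,(M/n)^{2/3}$. This reduces the ratio of upper to lower bound from about 2.2 to less than 1.2. Under squared Hellinger loss there is a transition at $M=2$. The minimax risk has order $n^{-2/3}$ for $M\le 2$, and is asymptotic to $\lambda(\sqrt M-\sqrt2)\,n^{-1/2}$ for $M>2$, where $\lambda$ is a universal constant.

## 0. Introduction

Optimal rates for integrated squared error over smoothness classes are classical (Stone (1982)). Explicit constants are available for ellipsoids (Pinsker (1980), Efroimovich and Pinsker (1982), Nussbaum (1985)), and for Lipschitz classes under sup-norm loss (Korostelev (1993), Korostelev and Nussbaum (1999)). In Gaussian models, linear or affine estimators come within a factor 1.25 of the minimax risk for linear functionals (Donoho and Liu (1991)) and for orthosymmetric, quadratically convex sets (Donoho, Liu and MacGibbon (1990)). These constants and ratios do not cover the integrated risk over a Lipschitz class.

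Let $R(M)$ be the set of functions on $[0,1]$ with

$$|f(x)-f(y)|\le M|x-y|, \tag{0.1}$$

and let $D(M)$ be the set of probability densities in $R(M)$. We study three minimax risks.

- $\mathcal D_n(M)$ is the minimax risk for the loss $\int(\hat f-f)^2$, given a sample of size $n$ from $f\in D(M)$.
- $\mathcal H_n(M)$ is the minimax risk in the same model for the loss $\int(\sqrt{\hat f}-\sqrt f)^2$, over nonnegative estimators.
- $\mathcal R_n(M)$ is the minimax risk for the loss $\int(\hat r-r)^2$, given independent $Y_i\sim N(r(i/(n+1)),1)$, $1\le i\le n$, with $r\in R(M)$.

Low (1989) bounded $(n/M)^{2/3}\mathcal D_n$ and $(n/M)^{2/3}\mathcal R_n$ asymptotically from below by about $0.197$, and $(n/M)^{2/3}\mathcal H_n$ by a quarter of this. He compared the first two bounds with the upper bound $(3/4\pi^2)^{1/3}\approx0.424$ given by an enclosing ellipsoid. We know of no later improvement of these numbers. We prove that

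$$0.345-o(1)\le (n/M)^{2/3}\,\mathcal D_n(M)\le 0.413+o(1), \tag{0.2}$$

and that the same holds for $\mathcal R_n(M)$. The upper bound is achieved by a linear estimator, which is therefore within a factor 1.2 of minimax.

For Hellinger loss we raise Low's constant to $0.345/4$. We also determine exactly when his rate is the right one:

$$\mathcal H_n(M)\asymp n^{-2/3}\quad(0<M\le2),\qquad \lim_{n\to\infty} n^{1/2}\mathcal H_n(M)=\lambda(\sqrt M-\sqrt2)\quad(M>2). \tag{0.3}$$

Here $\lambda\in(0.07,\infty)$ is the value of a Poisson estimation problem defined in (1.1). Birgé (1986) discovered that Hellinger rates deteriorate for densities not bounded away from zero, and the slower rate should be credited to him. What is new in (0.3) is the threshold, the rate at the threshold, and the existence and form of the limit. We do not evaluate $\lambda$ in closed form or close the remaining gap in (0.2).

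Section 1 gives the lower bounds. Like Low, we join independent local problems to form a global one. His local problem has one parameter, whereas ours is the path of a long random walk. We bound its Bayes risk by combining the information identity of Guo, Shamai and Verdú (2005) with the second moment method familiar from testing (Ingster and Suslina (2003)). Section 2 gives the upper bounds, and also disproves the conjecture that ends Low's paper.

## 1. Lower Bounds

### a) Local

Two local experiments are needed: a Gaussian one, and a Poisson one for regions where a density is nearly zero.

Let $G(L)$ be the set of nonnegative 1-Lipschitz functions on $[0,L]$ that vanish at both ends. Given a Poisson process with intensity $g\in G(L)$, put

$$P(L)=\inf_{\hat g}\sup_{g\in G(L)}E_g\int_0^L(\sqrt{\hat g}-\sqrt g)^2,\qquad \lambda=\sup_{L>0}\frac{P(L)}L. \tag{1.1}$$

We shall use the following bound for histograms several times. Suppose $f\ge0$ is $M$-Lipschitz, and the count $\nu$ in a bin of width $w$ is binomial or Poisson with mean $nw\bar f$, where $\bar f$ is the average of $f$ on the bin. For $\hat f=\nu/(nw)$ we have $E(\sqrt{\hat f}-\sqrt{\bar f})^2\le 1/(nw)$. Hence, for $x$ in the bin,

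$$E\Big(\sqrt{\hat f}-\sqrt{f(x)}\Big)^2\le\frac2{nw}+2\min\Big(Mw,\frac{M^2w^2}{f(x)}\Big). \tag{1.2}$$

**Proposition**

a) There are $L>0$, a finite family $\{g_\theta\}$ of 1-Lipschitz functions on $[0,L]$ with $g_\theta(0)=g_\theta(L)=\int g_\theta=0$, and a prior $(\pi_\theta)$, such that in the white noise model $dY=g_\theta\,dx+dW$,

$$\inf_{\hat g}\sum_\theta\pi_\theta E_\theta\int_0^L(\hat g-g_\theta)^2\ge0.345\,L. \tag{1.3}$$

b) We have $0.07<\lambda<\infty$. Moreover, $P(L)$ is the supremum of the Bayes risks of finitely supported priors on $G(L)$.

**Proof of a)**

*Step 1: the random walk.* Let $\xi_1,\dots,\xi_N$ be independent, taking each of the values $\pm1$ with probability $0.49$ and the value $0$ with probability $0.02$. Their variance is $v=0.98$.

For $x\in\mathbb R^N$ let $S_x$ be the continuous function on $[0,N]$ with $S_x(0)=0$ and slope $x_j$ on $(j-1,j)$. Writing $y_j=S_x(j)$, define the symmetric matrix $\Gamma$ by

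$$x^T\Gamma x=\int_0^NS_x^2=\frac13\sum_{j=1}^N(y_{j-1}^2+y_{j-1}y_j+y_j^2).$$

The map $x\mapsto y$ has determinant one. In the coordinates $y$, the form $I+t\Gamma$ is tridiagonal. Its off-diagonal entries are $-1+t/6$, and its diagonal entries are $2+2t/3$, except the last, which is $1+t/3$. The three-term recursion for the determinant gives

$$\det(I+t\Gamma)=\tfrac12\big(z_+(t)^N+z_-(t)^N\big),\qquad z_\pm(t)=1+\frac t3\pm\sqrt{t+\frac{t^2}{12}}. \tag{1.4}$$

Let $\mathcal I(\gamma)$ be the mutual information between $\xi$ and the observation $dY=\sqrt\gamma\,S_\xi\,dt+dW$. With $G=\gamma\Gamma$, a sufficient statistic is $U=G^{1/2}\xi+Z$, where $Z\sim N(0,I)$. It has mean zero and covariance $\Sigma=I+vG$. Let $p$ be its density and $p_0$ that of $N(0,\Sigma)$. Then

$$2\mathcal I(\gamma)=\log\det\Sigma-2\int p\log\frac p{p_0},\qquad 0\le\int p\log\frac p{p_0}\le\log\int\frac{p^2}{p_0}, \tag{1.5}$$

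where both inequalities follow from Jensen's inequality.

Put $\gamma_1=0.3/v$ and $\gamma_2=0.75/v$. By (1.4) and (1.5),

$$2\mathcal I(\gamma_1)\le N\log z_+(0.3). \tag{1.6}$$

Now take $\gamma=\gamma_2$. Let $\xi'$ be an independent copy of $\xi$, and put $s=(\xi+\xi')/2$ and $d=(\xi-\xi')/2$. A Gaussian integration gives

$$\int\frac{p^2}{p_0}=\frac{\det(I+vG)}{\det(I+2vG)^{1/2}}\,Z_N,\qquad Z_N=E\exp\{s^TG(I+2vG)^{-1}s-d^TGd\}.$$

Therefore

$$2\mathcal I(\gamma_2)\ge N\log\frac{z_+(1.5)}{z_+(0.75)}-2\log Z_N-O(1). \tag{1.7}$$

Steps 2 and 3 show that $Z_N=O(0.7844^N)$.

*Step 2: reduction to a Markov chain.* Completing the square gives

$$v\,s^TG(I+2vG)^{-1}s=\min_x\Big\{\tfrac12|s-x|^2+\tfrac34x^T\Gamma x\Big\}=\min_{y:\,y_0=0}\sum_{j=1}^Ne_j(y),$$

where

$$e_j(y)=\tfrac12(s_j-y_j+y_{j-1})^2+\tfrac14(y_{j-1}^2+y_{j-1}y_j+y_j^2)\ge0.$$

Extend $s$ by zero, and minimize instead $\sum_{j\in\mathbb Z}e_j(y)$ over $y\in\ell^2(\mathbb Z)$. The minimizer satisfies

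$$3y_j-\tfrac34(y_{j-1}+y_{j+1})=s_j-s_{j+1},$$

so $|y_j|\le4/3$. Resetting $y_0$ to zero changes only $e_1$ among $e_1,\dots,e_N$, and leaves $e_1<4$. The finite minimum thus exceeds the infinite one by at most 4.

By Fourier transformation, with $\hat s(\omega)=\sum s_je^{ij\omega}$ and $\rho=2-\sqrt3$, the infinite minimum equals

$$\frac1{2\pi}\int_{-\pi}^{\pi}|\hat s(\omega)|^2\frac{2+\cos\omega}{6(2-\cos\omega)}\,d\omega=\frac2{3\sqrt3}\sum_{i,j}\rho^{|i-j|}s_is_j-\frac16\sum_js_j^2 .$$

Define

$$\alpha=\frac1v\Big(\frac2{3\sqrt3}-\frac16\Big)=0.222687\ldots,\qquad J=\frac{4\rho}{3\sqrt3\,v}=0.210476\ldots,\qquad q=e^{-\gamma_2/12}=e^{-25/392}.$$

Let $K_j=\sum_{i\le j}(\xi_i-\xi_i')$, $\eta_1=0$ and $\eta_{j+1}=\rho\eta_j+Js_j$. This recursion preserves the interval $|\eta|\le0.288$. We have shown that

$$Z_N\le e^5\,E\prod_{j=1}^Ne^{\alpha s_j^2+s_j\eta_j}\,q^{K_{j-1}^2+K_{j-1}K_j+K_j^2}=e^5\,(T^N1)(0,0). \tag{1.8}$$

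Here $T$ is the positive operator on functions on $\mathbb Z\times[-0.288,0.288]$ given by

$$TV(k,\eta)=E\Big[e^{\alpha s_1^2+s_1\eta}\,q^{k^2+kl+l^2}\,V(l,\rho\eta+Js_1)\Big],\qquad l=k+\xi_1-\xi_1'.$$

*Step 3: a bound for $T$.* We exhibit a function $V(k,\eta)=a_k+b_k\eta^2$, even in $k$, with $TV\le0.7844\,V$.

The pair $(l-k,|s_1|)$ has the following law.

| value | $(0,1)$ | $(0,0)$ | $(\pm1,\frac12)$ | $(\pm2,0)$ |
|---|---|---|---|---|
| probability | 0.4802 | 0.0004 | 0.0196 each | 0.2401 each |

Given this pair, $s_1$ is symmetric. For $a,b\ge0$ and $0\le\sigma\le1$,

$$\begin{aligned}\tfrac12\sum_\pm e^{\pm\sigma\eta}\big(a+b(\rho\eta\pm J\sigma)^2\big)&=(a+bJ^2\sigma^2+b\rho^2\eta^2)\cosh\sigma\eta+2b\rho J\sigma\eta\sinh\sigma\eta\\&\le a+0.0444\,\sigma^2b+\eta^2\big(0.504\,\sigma^2a+(0.072+0.14\,\sigma^2)b\big).\end{aligned} \tag{1.9}$$

The inequality uses $\cosh x\le1+0.504x^2$ and $x\sinh x\le1.014x^2$ for $|x|\le0.288$, together with

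$$J^2<0.0444,\qquad\rho^2<0.072,\qquad0.504(J^2+0.288^2\rho^2)+2.028\rho J<0.14.$$

The right side of (1.9) increases with $\sigma$, so we may use $\sigma=1$ in it for the case $(0,0)$ as well. Also $0.4802e^\alpha+0.0004<0.6004$ and $0.0196e^{\alpha/4}<0.02073$. For $|k-l|\le2$ put

$$\sigma_{kl}=1-\tfrac12|k-l|,\qquad w_{kl}=c_{|k-l|}\,q^{k^2+kl+l^2},\qquad(c_0,c_1,c_2)=(0.6004,\ 0.02073,\ 0.2401).$$

Then $TV(k,\eta)\le A_k+B_k\eta^2$, where

$$A_k=\sum_lw_{kl}\big(a_l+0.0444\,\sigma_{kl}^2b_l\big),\qquad B_k=\sum_lw_{kl}\big(0.504\,\sigma_{kl}^2a_l+(0.072+0.14\,\sigma_{kl}^2)b_l\big).$$

Note that $w_{kl}=w_{lk}=w_{-k,-l}$ and $w_{1,-1}\le0.22527$. The next table gives upper bounds for the other weights, our choice of $a_k$ and $b_k$, and the resulting upper bounds for these five-term sums.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $w_{k,k}\le$ | .60040 | .49585 | .27931 | .10731 | .02812 | .00503 |
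| $w_{k,k+1}\le$ | .01945 | .01327 | .00618 | .00196 | .00043 | .00007 |
| $w_{k,k+2}\le$ | .18604 | .10480 | .04026 | .01055 | .00189 | .00023 |
| $a_k$ | 1000 | 658 | 391 | 106 | 22 | 2 |
| $b_k$ | 472 | 256 | 87 | 11 | 2 | 2 |
| $A_k\le$ | 784.2 | 516.1 | 306.7 | 82.9 | 16.6 | 1.2 |
| $B_k\le$ | 369.4 | 199.9 | 68.1 | 8.3 | 0.7 | 0.1 |

For $k>5$ take $a_k=b_k=2$. Then $A_k\le A_5$ and $B_k\le B_5$, term by term. In every case $A_k\le0.7844\,a_k$ and $B_k\le0.7844\,b_k$. Since $V\ge2$, (1.8) yields

$$Z_N\le500\,e^5\,(0.7844)^N.$$

To six places,

$$\log z_+(1.5)=1.029276,\quad\log z_+(0.75)=0.762057,\quad\log z_+(0.3)=0.503515,\quad\log0.7844=-0.242836.$$

Hence (1.6) and (1.7) give

$$2\mathcal I(\gamma_2)-2\mathcal I(\gamma_1)\ge0.24937\,N-O(1). \tag{1.10}$$

*Step 4: the side conditions.* Let $F$ be the event that $\max|S_\xi|\le N^{2/3}$. Hoeffding's inequality gives $\Pr(F^c)\le2N\exp(-N^{1/3}/2)$. Put $N'=N+4N^{5/6}$.

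On $F$, extend $S_\xi$ to a function $\tilde S$ on $[0,N']$ as follows. Return to zero with slope $\pm1$, append a tent with slopes $\pm1$ that cancels the integral, and then remain at zero. There is room for this, because the integral to be cancelled is at most $2N^{5/3}$ in absolute value. On $F^c$ put $\tilde S=0$. Let $\tilde{\mathcal I}(\gamma)$ be the mutual information when $\tilde S$ replaces $S_\xi$.

Consider

$$\zeta=\Big(1_F,\ S_\xi(N),\ \int_0^N S_\xi,\ \xi1_{F^c}\Big).$$

This is a function of $\xi$. Its first three components take polynomially many values, and $N\Pr(F^c)\to0$, so its entropy is $O(\log N)$. Given $\zeta$, the two experiments carry the same information about $\xi$: on $F$ the extension is known, and on $F^c$ the vector $\xi$ is known. By the chain rule, $|\tilde{\mathcal I}(\gamma)-\mathcal I(\gamma)|=O(\log N)$.

*Step 5: from information to risk.* Guo, Shamai and Verdú (2005) proved the following. If $X$ is a square integrable random vector and $Z$ is an independent standard normal vector, then the mutual information between $X$ and $U=\sqrt\gamma X+Z$ has derivative $\frac12E|X-E(X\mid U)|^2$ in $\gamma$.

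We apply this in the finite-dimensional span of the values of $\tilde S$. Let $m(\gamma)$ be the Bayes risk for estimating $\tilde S$ in $L^2[0,N']$. For large $N$, (1.10) and Step 4 give

$$\int_{\gamma_1}^{\gamma_2}m(\gamma)\,d\gamma\ge0.2493\,N',\qquad\text{while}\qquad\int_{\gamma_1}^{\gamma_2}\gamma^{-2/3}\,d\gamma<0.7223.$$

Since $0.2493/0.7223>0.345$, some $\gamma$ satisfies $\gamma^{2/3}m(\gamma)\ge0.345N'$.

Put $h=\gamma^{1/3}$, $L=hN'$ and $g(x)=h\tilde S(x/h)$. The model $dY=g\,dx+dW$ is a rescaling of the model with drift $\sqrt\gamma\,\tilde S$. Its Bayes risk is $h^3m(\gamma)\ge0.345L$. This proves a).

**Proof of b)**

For $L\le2$ the zero estimator gives $P(L)\le L^2/4$. For $L>2$, (1.2) with $n=M=1$ and $w\in[1,2]$ gives $P(L)\le5L$. So $\lambda$ is finite.

Take $L=2$, and give probability $t$ to the tent of height one and probability $1-t$ to the zero function. Only the empty sample is ambiguous, and the Bayes risk is $\big((1-t)^{-1}+e/t\big)^{-1}$. Maximizing over $t$ gives $\lambda\ge\frac12(1+\sqrt e)^{-2}>0.07$.

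For the last assertion we use the minimax theorem (Fan (1953)). It allows minimum and supremum to be interchanged for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and affine on a convex set in its second.

The unit rate Poisson law $Q$ dominates the experiment, and we may assume $0\le\sqrt{\hat g}\le\sqrt L$. Such estimators $\sqrt{\hat g}$ form a weakly compact convex subset of $L^2(Q\times dx)$. The average risk under a finite prior is convex and norm lower semicontinuous, hence weakly lower semicontinuous. It is also affine in the prior, so the theorem applies. ∎

### b) Global

**Theorem 1.** For every $M>0$,

a)
$$\liminf_{n\to\infty}n^{2/3}\,\mathcal D_n(M)\ge0.345\,M^{2/3},$$

b)
$$\liminf_{n\to\infty}n^{2/3}\,\mathcal H_n(M)\ge\tfrac14(0.345)\,M^{2/3}.$$

c) If $M>2$, then
$$\liminf_{n\to\infty}n^{1/2}\,\mathcal H_n(M)\ge\lambda(\sqrt M-\sqrt2).$$

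**Proof**

a) Let $\delta=(nM^2)^{-1/3}$ and $\beta_n=\lfloor1/(L\delta)\rfloor$. Extend the functions $g_\theta$ of the Proposition by zero. Draw $\theta_1,\dots,\theta_{\beta_n}$ independently from its prior, and put

$$u(x)=M\delta\sum_{j=1}^{\beta_n}g_{\theta_j}\big(x/\delta-(j-1)L\big),\qquad f=1+u. \tag{1.11}$$

For large $n$, $f\in D(M)$. The Bayes risk on the $j$th block can only decrease if all $\theta_i$ with $i\ne j$ are revealed.

In the resulting experiment, let $\Lambda_{n,\theta}$ be the likelihood ratio of $\theta_j=\theta$ against the density with the $j$th term deleted. Under that density, the law of $\Lambda_n=(\Lambda_{n,\theta})_\theta$ depends neither on $j$ nor on the revealed values. We have $nM^2\delta^3=1$, $\int g_\theta=0$ and $\|u\|_\infty\to0$. Taylor expansion and the central limit theorem therefore give, jointly in $\theta$,

$$\log\Lambda_{n,\theta}\ \Rightarrow\ \int g_\theta\,dW-\tfrac12\int g_\theta^2 . \tag{1.12}$$

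The Bayes risk on the block is $M^2\delta^3E\,\Phi(\Lambda_n)$, where

$$\Phi(\Lambda)=\min_{g}\sum_\theta\pi_\theta\Lambda_\theta\|g_\theta-g\|_2^2 .$$

The function $\Phi$ is continuous and nonnegative. By (1.12) and Fatou's lemma, $\liminf E\,\Phi(\Lambda_n)$ is at least the left side of (1.3). Summing over blocks,

$$\mathcal D_n(M)\ge\beta_nM^2\delta^3\big(0.345L-o(1)\big)=\big(0.345-o(1)\big)(M/n)^{2/3}.$$

b) On a block, $\sqrt f=1+\frac12M\delta\,g_{\theta,n}$ in the rescaled variable, where $g_{\theta,n}\to g_\theta$ uniformly. The function $\Phi$ is jointly continuous in $\Lambda$ and the target functions. So the proof of a) applies, with an extra factor $\frac14$.

c) Now put $\delta=(nM)^{-1/2}$ and $\ell=1-\sqrt{2/M}$. Fix $L,\epsilon>0$ and a finite prior on $G(L)$ with Bayes risk at least $P(L)-\epsilon$. Define $u$ as in (1.11), using this prior and $\beta_n=\lfloor\ell/(L\delta)\rfloor$. Then $0\le u\le M\delta L$, and $\mu=\int u=O(n^{-1/2})$. Since $M(1-\ell)^2/2=1$, the function

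$$f(x)=u(x)+(1-\mu)M(x-\ell)_+$$

belongs to $D(M)$ for large $n$.

The observations that fall in $[0,\ell]$ are sufficient. Their number is binomial $(n,\mu)$, and this law is within total variation distance $\mu$ of the Poisson law with mean $n\mu$ (Barbour and Hall (1984)). Their point process is therefore within distance $\mu$ of a Poisson process with intensity $nu$.

Count only the loss on $[0,\ell]$. There we may truncate estimators at $M\delta L$, so the loss is $O(n^{-1/2})$. Passing to the Poisson process thus changes the Bayes risk by $O(1/n)$.

In the Poisson model the blocks are independent. Since $nM\delta^2=1$, each is a rescaled copy of the experiment in (1.1), with loss multiplied by $1/n$. Hence

$$\mathcal H_n(M)\ge\frac{\beta_n}n\big(P(L)-\epsilon\big)-O(1/n)=\Big(\ell\sqrt M\,\frac{P(L)-\epsilon}L+o(1)\Big)n^{-1/2}.$$

Finally, $\ell\sqrt M=\sqrt M-\sqrt2$. Let $\epsilon\to0$ and take the supremum over $L$. ∎

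**Theorem 2.** For every $M>0$,

$$\liminf_{n\to\infty}n^{2/3}\,\mathcal R_n(M)\ge0.345\,M^{2/3}.$$

**Proof**

Take $r=u$, with $u$ as in the proof of Theorem 1 a). The log likelihood ratios for a block are jointly normal, each with mean equal to minus half its variance. Their covariances are Riemann sums that converge to $\int g_\theta g_{\theta'}$, uniformly over blocks. Thus (1.12) holds along any sequence of blocks, and the rest of that proof is unchanged. ∎

## 2. Upper Bounds

### a) Integrated squared error

The ellipsoid bound uses only $\int f'^2\le M^2$. The pointwise bound on $f'$ also restricts its autocorrelation. Shamai and Bar-David (1989) used restrictions of this kind to sharpen bounds on channel capacity. The one we use is the inequality of Clauser, Horne, Shimony and Holt (1969):

$$u_0u_1+u_1u_2+u_2u_3-u_0u_3\le2\qquad\text{for }|u_i|\le1. \tag{2.1}$$

It holds because the left side is at most $|u_1-u_3|+|u_1+u_3|$.

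**Theorem 3.** For every $M>0$, in both the density and the regression problem, there are linear estimators whose maximum integrated squared error risk is at most $(0.413+o(1))(M/n)^{2/3}$.

**Proof**

Let $\phi_0=1$, $\phi_k(x)=\sqrt2\cos\pi kx$ for $k\ge1$, and $f_k=\int f\phi_k$. Extend $f\in R(M)$ to an even function of period 2, and put

$$C(t)=\frac12\int_{-1}^1f'(x)f'(x+t)\,dx=\sum_k\pi^2k^2f_k^2\cos\pi kt .$$

Then $C(0)\le M^2$. Applying (2.1) with $u_i=f'(x+it)/M$ gives $3C(t)-C(3t)\le2M^2$. Take $t=1/(3W)$, where $W>0$, and combine these two inequalities with weights $0.68$ and $0.16$. This gives

$$\sum_k\pi^2k^2f_k^2\,b(k/W)\le M^2, \tag{2.2}$$

where

$$b(x)=1+0.16\,\kappa(x),\qquad\kappa(x)=3\cos\frac{\pi x}3-\cos\pi x-2 .$$

With $y=\cos(\pi x/3)$ we have $\kappa=6y-4y^3-2$. It follows that $1\le b\le1.133$ on $[0,1]$, and that $b\ge0.68-0.32\sqrt2>(2.1)^{-2}$ everywhere.

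We claim that $b(x)\ge x^{-2}$ for all $x\ge1$. Only the interval $[1,2.1]$ remains to be checked. The function $x^{-2}$ is convex, and $b''$ has the sign of $y(6y^2-5)$.

- On $[1,1.5]$, $b$ is concave, so the endpoint values $b(1)=1.08$ and $b(1.5)=0.68$ suffice.
- On $[1.5,2.1]$, $b$ is convex, so it lies above its tangent $0.28-0.08\sqrt3\,\pi(x-2)$. This line exceeds $x^{-2}$ at both endpoints.

Define $\psi(x)=(1-x\sqrt{b(x)})_+$ for $x\ge0$. By the claim, $\psi$ vanishes for $x\ge1$. Also $(1-\psi(x))^2\le x^2b(x)$, so (2.2) gives

$$\sum_k\big(1-\psi(k/W)\big)^2f_k^2\le\frac{M^2}{\pi^2W^2}. \tag{2.3}$$

On $[0,1]$ we have $\sqrt b\ge1+0.484(b-1)$, and therefore

$$\psi(x)^2\le(1-x)^2-0.16\,(0.968x-x^2)\,\kappa(x).$$

Direct integration gives

$$\int_0^1x\kappa=\frac{9\sqrt3}{2\pi}-\frac{23}{2\pi^2}-1>0.3157,\qquad\int_0^1x^2\kappa=\frac{9\sqrt3}{2\pi}+\frac{29}{\pi^2}-\frac{81\sqrt3}{\pi^3}-\frac23<0.2279.$$

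Hence $\int_0^1\psi^2\le V_0$, where $V_0=0.32091$.

We use the estimator $\sum_k\psi(k/W)\hat f_k\phi_k$, with the following coefficients.

- In the density problem, $\hat f_k=n^{-1}\sum_i\phi_k(X_i)$. This is unbiased, and $n\operatorname{Var}\hat f_k\le1+|f_{2k}|$. Moreover $\sum_{k\ge1}|f_k|\le M$ by Cauchy–Schwarz.
- In the regression problem, with $f=r$, take $\hat f_k=\sum_iY_i\int_{(i-1)/n}^{i/n}\phi_k$. Its variance is at most $1/n$. Its mean is the $k$th coefficient of a step function uniformly within $M/n$ of $r$.

In both cases, for $W\asymp n^{1/3}$, (2.3) shows that the risk is uniformly at most

$$\frac{M^2}{\pi^2W^2}+\frac{V_0W}n+o(n^{-2/3}).$$

The choice $W^3=2M^2n/(\pi^2V_0)$ gives the constant $3(V_0/2\pi)^{2/3}<0.413$. ∎

Theorems 1 to 3 prove (0.2). The ratio of the two bounds is $0.413/0.345<1.2$.

### b) Squared Hellinger distance

**Theorem 4.**

a) If $M\le2$, then $\mathcal H_n(M)=O(n^{-2/3})$.

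b) If $M>2$, then $\limsup_{n\to\infty}n^{1/2}\,\mathcal H_n(M)\le\lambda(\sqrt M-\sqrt2)$.

**Proof**

a) It suffices to take $M=2$. Every $f\in D(2)$ satisfies

$$f(x)\ge1-2\int_0^1|x-y|\,dy=2x(1-x)\ge\min(x,1-x). \tag{2.4}$$

Divide $[0,1]$ into an even number of bins of equal width $w\asymp n^{-1/3}$. On the two end bins use the histogram. By (1.2) they contribute $O(1/n+w^2)$.

On any other bin $B$, let $\Pi$ be the orthogonal projection onto affine functions in $L^2(B)$. Use the positive part of the unbiased empirical estimator $\hat f$ of $\Pi f$. The Hellinger loss on $B$ is at most $\int_B(\hat f-f)^2/\min_Bf$.

The integrated variance of $\hat f$ on $B$ is at most $2\max_Bf/n$. By (2.4), $\min_Bf\ge w$, so $\max_Bf\le3\min_Bf$. The variance terms thus contribute at most $6/(nw)$ in total.

For the bias terms it is enough, by symmetry, to treat $[0,\frac12]$. Put $a=f(0)$ and $e(x)=a+2x-f(x)$. The function $e$ is nonnegative, nondecreasing and 4-Lipschitz, and $\int_0^1e=a$. Hence $e(\frac12)\le2a$. Let $\Delta_B$ be the increase of $e$ across $B$. Since $f+e$ is affine,

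$$\sum_{B\subset[0,1/2]}\int_B(f-\Pi f)^2\le w\sum_{B\subset[0,1/2]}\Delta_B^2\le w\cdot4w\cdot2a .$$

On $[0,\frac12]$ we have both $f(x)\ge a-2x$ and $f(x)\ge x$, so $f\ge a/3$. These bias terms therefore contribute at most $24w^2$; if $a=0$ they vanish. The total risk is $O(w^2+1/(nw))=O(n^{-2/3})$.

b) The plan is to locate the region where $f$ is small, and to thin the data so that this region becomes a union of experiments of the type (1.1). Fix $\epsilon\in(0,1)$ and $\tau\in(0,\frac14)$, and put $\eta=\frac12\tau e^{-1/\epsilon}$.

*Preliminary reductions.* Randomized estimators may be used, since averaging $\sqrt{\hat f}$ over the randomization does not increase the risk. We also project the final estimate of $\sqrt f$ onto the unit ball of $L^2$. This does not increase the loss and makes it at most 4. Events of probability $o(n^{-1/2})$ can then be ignored.

Use $m=\lceil n^{3/4}\rceil$ observations to form a histogram with fixed bins of width at most $\eta/(16M)$. Let $\tilde f$ be the nearest point to it in a fixed finite sup-norm $\eta/8$-net of $D(M)$. By Chebyshev's inequality,

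$$\|\tilde f-f\|_\infty\le\eta/2 \tag{2.5}$$

except with probability $O(1/m)$, uniformly in $f$. We condition on $\tilde f$ and assume (2.5).

Put $n'=n-2m$. By drawing a Poisson number of the remaining observations, we obtain a Poisson process with intensity $n'f$. The supply of observations runs out only with probability $O(e^{-c\sqrt n})$ for some $c>0$.

*Thinning.* We use a logarithmic cutoff. Let $\omega(y)=1$ for $y\le\eta$, and $\omega(y)=(1-\epsilon\log(y/\eta))_+$ for $y>\eta$. Put

$$\chi(x)=\omega(\tilde f(x))\,\min\Big(1,\frac x{\sqrt\tau},\frac{1-x}{\sqrt\tau}\Big).$$

By (2.5), $f<\tau$ wherever $\chi>0$, and $f\le2\tilde f$ wherever $\tilde f\ge\eta$. The product rule gives, almost everywhere,

$$|(\chi f)'|\le M':=M+2\epsilon M+\sqrt\tau .$$

Retain each point $x$ of the process independently with probability $\chi(x)$. The result is a Poisson process with intensity $n'\chi f$.

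The components of the open set $\{\chi>0\}$ are known intervals, and $\chi f$ vanishes at both ends of each. Rescaling as in Theorem 1 c), the minimax risk for estimating $\chi f$ on a component of length $l$ is at most

$$P\big(l\sqrt{n'M'}\big)/n'\le\lambda\,l\,(M'/n')^{1/2}.$$

Choose a nearly minimax estimator on each component, and use it to estimate $f$ on $\{\chi=1\}$. Writing $|\cdot|$ for Lebesgue measure, the risk on this set is at most

$$(\lambda+\epsilon)\,(M'/n')^{1/2}\,\big|\{f<\tau\}\big|. \tag{2.6}$$

*The size of the low region.* Suppose $\{f<\tau\}$ is not empty, and let $s=|\{f\ge\tau\}|$. To pass from level $\tau$ to a level $y>\tau$, the function $f$ needs a distance of at least $(y-\tau)/M$. Thus $|\{f>y\}|\le(s-(y-\tau)/M)_+$. Integrating over $y$ gives $1\le\tau+Ms^2/2$. So in all cases

$$\big|\{f<\tau\}\big|\le1-\sqrt{2(1-\tau)/M}. \tag{2.7}$$

*The remaining region.* On $\{\chi<1\}$ use a histogram of the unthinned process, with bin width $w\sim\tau^{-1/4}n^{-1/2}$. Each point of this set either lies within $\sqrt\tau$ of an end of $[0,1]$ or has $f\ge\eta/2$. By (1.2), the risk on this set is at most

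$$\frac2{n'w}+4\sqrt\tau\,Mw+\frac{4M^2w^2}\eta=\big(2+4M+o(1)\big)\tau^{1/4}n^{-1/2}. \tag{2.8}$$

Add (2.6) and (2.8), and use (2.7). Letting $n\to\infty$, then $\tau\to0$, and then $\epsilon\to0$ gives the bound $\lambda\sqrt M\,(1-\sqrt{2/M})$. ∎

Theorems 1 and 4 prove (0.3).

### c) Low's conjecture

Low (1989, (2.4) and (2.5)) considered the triangular kernel estimator with half-width $h=Dn^{-1/3}$ when $M=1$. He conjectured that its maximum risk is asymptotic to

$$\Big(\frac{D^2}{63}+\frac2{3D}\Big)n^{-2/3},$$

which would have reduced his ratio to 1.84.

The conjecture is false. Let $u$ be a triangular wave with slopes $\pm1$, mean zero, period $h$ and $u(0)=0$, set to zero after its last complete period in $[0,1]$. Then $1\pm u\in D(1)$, and one of the two also meets Low's side condition $f(x_0)\le1$.

The triangular kernel is the convolution of two uniform kernels of width $h$, so it annihilates $u$ except within $O(h)$ of the boundary. The integrated squared bias is therefore asymptotic to $\int u^2\sim h^2/48$. The integrated variance is asymptotic to $2/(3nh)$. The risk at these densities is thus asymptotic to

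$$\Big(\frac{D^2}{48}+\frac2{3D}\Big)n^{-2/3},$$

which exceeds the conjectured maximum for every $D>0$.
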